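# On Reachability in Phaser Programs: Bounded Depth and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phasers synchronize sets of tasks that change at runtime. Ganjei, Rezine, Henrio, Eles and Peng showed that control reachability is decidable for non-atomic programs that spawn arbitrarily many tasks but generate boundedly many phasers. We strengthen this theorem in two ways. First, the number of phasers need not be bounded: it suffices that simple paths in the task–phaser graph have bounded length. Among subgraph-closed restrictions on this graph, that is the exact border of decidability. Second, we determine the complexity of the original problem. For every fixed $K\ge1$, control reachability for non-atomic programs generating at most $K$ phasers is complete for the fast-growing class $\mathbf F_{\omega^{2K}+1}$. It is $\mathbf F_{\omega^\omega}$-complete when $K$ is part of the input.

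## 1 Introduction

A phaser [3] is a barrier whose participants may join, leave, and drift arbitrarily far apart. Each registered task has a signal phase and a wait phase. A `signal` increments the first. A `wait` increments the second, but blocks until it is below the signal phases of all registered tasks.

We study safety of programs that spawn arbitrarily many tasks. Ganjei et al. [1] proved that control reachability, which covers assertions and races, is undecidable in general. Their main positive result is decidability for *non-atomic* programs, those without the statement `next(){stmt}`, that generate a bounded number of phasers. This excludes, for instance, a server that creates one phaser per request. It also leaves the complexity open. Our contributions, all for non-atomic programs, are the following.

- Control reachability is decidable for programs of *bounded depth*, in which simple paths of the task–phaser graph have bounded length. Any task may create phasers, and the bound need not be given. Plain reachability is decidable if the differences between signal and wait phases are bounded too (Theorem 2).
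- For programs generating at most $K$ phasers, control reachability is $\mathbf F_{\omega^{2K}+1}$-complete for each fixed $K\ge1$, and $\mathbf F_{\omega^\omega}$-complete when $K$ is an input (Theorems 3 and 4). One phaser already takes the problem beyond Ackermannian time.
- If task–phaser graphs are confined to a subgraph-closed class, control reachability is decidable exactly when the class omits some path (Theorem 5).

*Related work.* The closest work is [1], which extends a result for boundedly many tasks [2]. We know of no later extension of its decidable class and no matching complexity bounds. From [1] we take the idea of measuring phases against one level per phaser and of letting several tasks imitate one. The procedure follows the backward scheme for well-structured systems [4,5].

Bounded depth is a classical restriction [6,7], also when the bound is unknown [8]. Complexity results for other nested models appear in [9,10]. The subgraph orderings of [6–8] are not simulations here, because an additional task can block a wait.

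Our upper bound combines an induction in the style of Rackoff [11] with residuals [12] and a reflection due to Balasubramanian [13]. The lower bound uses Schnoebelen's scheme of weakly computing a function and its inverse [14]. As in Rosa-Velardo's work on data nets [15], it stores ordinals as multisets of vectors.

*Outline.* Section 2 gives an example and Section 3 recalls the model. Section 4 introduces an ordering of configurations, from which Section 5 derives the decision procedure. Section 6 proves the upper bounds and Section 7 the negative results. Section 8 concludes.

## 2 Motivating example

```
main()    { g = newPhaser(); while(ndet()){ asynch(Team,g); }; exit; }
Team(g)   { p = newPhaser(); while(ndet()){ asynch(Work,g,p); }; exit; }
Work(g,p) { while(ndet()){
              while(ndet()){ p.signal(); };
              p.next(); g.next();
            }; exit; }
```

Each team has a private phaser, and all teams share `g`. The numbers of tasks and phasers are unbounded, as are the phase differences. Yet a simple path alternating between tasks and their phasers visits at most three phasers: `g` and two private ones. The program therefore has bounded depth.

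Additional workers cannot be ignored, since they block their peers. They can, however, imitate an existing worker, and a whole team can imitate another team. We will require an *odd* number of imitators. The language allows the one-step assignment `b := ¬b`, and two executions of it do not imitate one.

## 3 Phaser programs and reachability

We use the formal model of [1], in which every registration permits both signals and waits. All programs below are non-atomic. A program has shared Boolean variables and finitely many task declarations, with local phaser variables from a set $V$. Tasks range over finitely many control sequences.

**Configurations.** A configuration consists of finite sets of tasks and phasers, a valuation of the shared variables, a control sequence for each task, and a *link*
$$\mathrm{link}(t,p)\in (V\cup\{-\})\times(\mathbb N^2\cup\{\mathsf{nreg}\})$$
for each task $t$ and phaser $p$. The first component is the variable, if any, by which $t$ refers to $p$. A variable of a task refers to at most one phaser. The second component gives the wait and signal phases $(w,s)$, or says that $t$ is not registered. The link $(-,\mathsf{nreg})$ is *empty*.

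**Semantics.** Initially there is one task `main`, there is no phaser, and all shared variables are false. A step executes one statement of one task.

- `v = newPhaser()` creates a phaser with link $(v,(0,0))$. An older link of the task that carried $v$ now carries $-$.
- `asynch(task,v1,…,vk)` creates a task. It is registered, under its parameter names and with its parent's phases, on the $k$ distinct phasers passed.
- `v.signal()` increments $s$. `v.wait()` increments $w$, provided $w$ is below every signal phase on that phaser. `v.next()` is a signal followed by a wait.
- `v.drop()` replaces the phases by $\mathsf{nreg}$, and `exit` removes the task.
- Assignments, `assert`, `if` and `while` evaluate, in one step, a Boolean expression over the shared variables and `ndet()`.

A task must be registered on a phaser in order to use it. In a reachable configuration, no wait phase exceeds a signal phase on the same phaser.

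**Reachability.** A *target* lists finitely many tasks and phasers. It prescribes some shared values, control sequences, link variables, registration statuses and phases. A configuration *includes* the target if these prescriptions hold under some injective naming of its tasks and phasers.

*Plain reachability* asks whether some reachable configuration includes the target after the phases of each phaser are shifted by a common integer, keeping them non-negative. *Control reachability* is the case where the target prescribes no phase.

The *graph* of a configuration has the tasks and phasers as vertices and the non-empty links as edges. Its *depth* is the largest number of vertices on a simple path. A program has *bounded depth* if the depths of its reachable configurations are bounded. It has *bounded gaps* if $s-w$ is bounded over their links. A program generating at most $K$ phasers has depth at most $2K+1$.

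## 4 A folding-based symbolic representation

**Gaps.** A *gap configuration* stores a pair $(a,b)\in\mathbb N^2$ in place of $(w,s)$. It *represents* a configuration if there are levels $\ell_p$ with $(a,b)=(\ell_p-w,\ s-\ell_p)$ for every registration on $p$, all other data being equal.

On gap configurations, a signal increments $b$, and a wait decrements $a$ provided $a\ge1$. The other statements are unchanged. There is also a step $\mathrm{tick}(p)$. It is enabled if all registrations on $p$ have $b\ge1$, and changes each of them to $(a+1,b-1)$.

**Lemma 1.** Every reachable gap configuration represents a reachable configuration. Every reachable configuration is represented by a reachable gap configuration.

*Proof.* We use induction on runs, giving new phasers level 0. A tick only raises a level. A wait with $a\ge1$ is enabled concretely, since $w<\ell_p$ and no signal phase is below $\ell_p$. Conversely, suppose a concrete wait is enabled while $a=0$. Then all signal phases exceed $w=\ell_p$, so a tick can be performed first. The other steps correspond directly. ∎

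Until the end of Section 6, "configuration" means gap configuration. Let $T$ be the set of those that represent some concrete configuration including the target. Changing levels amounts to shifting phases, so the question is whether $T$ is reachable.

**Foldings.** We treat two modes at once. For links, $\lambda\le\lambda'$ means that they agree on the variable and the registration status, and that the gaps of $\lambda$ are

- at most those of $\lambda'$, in *control mode*;
- equal to those of $\lambda'$, in *plain mode*.

Let $\mathcal C_k$ be the set of configurations of depth at most $k$. In plain mode we also require all gaps to be at most $k$.

**Definition 1.** Write $c\sqsubseteq c'$ if the valuations agree and there are maps $h$ from the vertices of $c'$ to those of $c$, and $\sigma$ in the other direction, that send tasks to tasks and phasers to phasers and satisfy the following.

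1. $h$ preserves control sequences, and each task of $c$ has an odd number of preimages.
2. If $\mathrm{link}'(t,p)$ is non-empty, then $\mathrm{link}(ht,hp)\le \mathrm{link}'(t,p)$.
3. If a variable of $ht$ refers to a phaser, so does the same variable of $t$.
4. $h\sigma$ is the identity, and $\mathrm{link}(t,p)\le\mathrm{link}'(\sigma t,\sigma p)$ for all $t,p$ of $c$.

We call $(h,\sigma)$ a *folding*. Foldings compose, so $\sqsubseteq$ is a decidable quasi-order. By (4), each $\mathcal C_k$ is downward closed.

**Lemma 2 (Simulation).** If $c\sqsubseteq c'$ and $c\to e$, then $c'\to^*e'$ for some $e'\sqsupseteq e$.

*Proof.* For $\mathrm{tick}(p)$, tick every phaser in $h^{-1}(p)$. These ticks are enabled by (2), and the same maps still form a folding.

For a step of a task $t$, let all tasks in $h^{-1}(t)$, the *copies*, execute the statement in turn, with the same outcomes of `ndet()` as $t$. Tests then give the same result. An assignment applies to one variable a fixed function $f$ on Booleans. Every such function satisfies $f^3=f$, so an odd number of executions has the effect of one.

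Suppose $t$ refers to $p$ by $v$. By (2) and (3), each copy has exactly one link carrying $v$, and these are exactly the non-empty links mapped to $(t,p)$. By (4) they include $(\sigma t,\sigma p)$. Hence a signal, wait or drop is enabled for every copy and preserves (1)–(4). So does the overwriting of $v$.

If the step creates a task or phaser $u$, map the vertices created by the copies to $u$, and let $\sigma u$ be the one created by $\sigma t$. The links of a new phaser are all $(v,(0,0))$. Those of a new task are inherited from the links just discussed. Thus (1)–(4) hold again. For `exit`, restrict both maps. ∎

The rest of this section proves the following theorem.

**Theorem 1.** For each $k$, $(\mathcal C_k,\sqsubseteq)$ is a well-quasi-order (wqo).

For a quasi-order $X$, let $M(X)$ be the set of finite multisets over $X$. Put $A\le B$ if the elements of $B$ can be mapped to elements of $A$ below them so that every fibre has odd size. Elements are counted with multiplicity, and "above" and "below" are non-strict. This quasi-order is compatible with multiset sums. Write $A\preceq B$ if every element of $B$ is above some element of $A$.

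**Lemma 3 (Parity repair).** Suppose $A\preceq B$, $|A|\equiv|B|\pmod 2$, and at least $|A|$ elements of $B$ are above all elements of $A$. Then $A\le B$.

*Proof.* Set aside $|A|$ such elements and map the others using $A\preceq B$. Add one reserved element to each even fibre. An even number of reserved elements remain, and we put them all in one fibre. ∎

An *ideal* is a non-empty, directed, downward-closed set. The set $\mathrm{Idl}(X)$ of ideals is ordered by inclusion. We use the following standard facts.

- In a wqo, downward-closed sets are finite unions of ideals and are well founded under inclusion.
- A countable ideal is the downward closure of an increasing sequence.
- The ideals of a finite product are the products of ideals.

A *reflection* is a map $\varphi$ such that $\varphi(x)\le\varphi(y)$ implies $x\le y$. A quasi-order that reflects into a wqo is a wqo. A reflection of $X$ into $Y$ induces one of $M(X)$ into $M(Y)$. To iterate $M$ we pass to ideals, a device familiar from better-quasi-order theory [19].

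**Lemma 4.** Let $X$ be a countable wqo such that $\mathrm{Idl}(X)$ is a wqo. Then $M(X)$ is a wqo, and $\mathrm{Idl}(M(X))$ reflects into $M(\mathrm{Idl}(X))^2$.

*Proof.* Let $\mathcal I,\mathcal J$ be finite multisets of ideals. A *sample* is a multiset formed by one element of each $I\in\mathcal I$ and an odd number of elements of each $J\in\mathcal J$. Let $[\mathcal I,\mathcal J]$ be the downward closure of the samples.

If $\mathcal I\le\mathcal I'$ and $\mathcal J\le\mathcal J'$, then $[\mathcal I,\mathcal J]\subseteq[\mathcal I',\mathcal J']$. Indeed, repeating the choice made for an ideal in every ideal of its fibre gives a larger sample.

Say that a sequence *converges* to $(\mathcal I,\mathcal J)$ if its terms lie in $[\mathcal I,\mathcal J]$ and every sample is below all but finitely many terms. Convergence is preserved by subsequences and by termwise sums.

*Claim: every infinite sequence $(A_i)$ in $M(X)$ has a convergent subsequence.*

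For singletons, take an increasing subsequence. It generates an ideal $I$ and converges to $(\{I\},\emptyset)$. Taking sums gives the claim for multisets of bounded size.

In general, we use induction on a downward-closed set $Y$ containing all elements of all $A_i$. The case $Y=\emptyset$ is trivial. If $Y$ is not an ideal, it is a finite union of smaller ideals. Split each $A_i$ accordingly, extract subsequences in turn, and add.

Now let $Y$ be an ideal. Suppose that for some $y\in Y$ the number of elements above $y$ is bounded along a subsequence. Then split its terms into a part of bounded size and a part in $Y\setminus{\uparrow}y$, and conclude in the same way.

Otherwise, for each $y\in Y$, the number of elements of $A_i$ above $y$ tends to infinity. By Higman's lemma applied to $\mathrm{Idl}(X)$, the downward-closed subsets of $X$ form a wqo. Apply this to the sets $X\setminus{\uparrow}A_i$. After extraction we may assume that $A_i\preceq A_j$ for $i<j$, and that the $A_i$ are non-empty with sizes of equal parity.

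Let $\Lambda$ be the set of ideals generated by increasing sequences $x_1\in A_{j_1},x_2\in A_{j_2},\dots$ with $j_1<j_2<\cdots$. Every $A_i$ meets every member of $\Lambda$. Let $\mathcal I$ consist of the finitely many minimal members of $\Lambda$, with a copy of $Y$ added if needed to ensure $|\mathcal I|+1\equiv|A_i| \pmod 2$. Put $\mathcal J=\{Y\}$.

Given $A_i$, choose one of its elements in each $I\in\mathcal I$, and add $2|A_i|+1$ copies of an upper bound of $A_i$ in $Y$. This sample is above $A_i$ by Lemma 3.

Conversely, let $C$ be a sample. It meets every member of $\Lambda$. Hence $C\preceq A_j$ for almost all $j$, since otherwise an increasing sequence outside ${\uparrow}C$ would generate a member of $\Lambda$ disjoint from $C$. Also, $C$ has an upper bound in $Y$. So Lemma 3 gives $C\le A_j$ for almost all $j$. This proves the claim.

The first term of a convergent sequence is below a later term, so $M(X)$ is a wqo. Applying the claim to an increasing sequence that generates an ideal shows that the ideal equals some $[\mathcal I,\mathcal J]$. Choosing one such pair for each ideal gives the reflection. ∎

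*Proof of Theorem 1.* Let $\mathcal W_0$ consist of the finite products of ordinals $\omega+n$, $n\in\mathbb N$. Let $\mathcal W_{j+1}$ consist of the finite products of members of $\mathcal W_0$ and of orders $M(X)$ with $X\in\mathcal W_j$.

Each $X\in\mathcal W_j$ is a countable wqo, and $\mathrm{Idl}(X)$ reflects into a member of $\mathcal W_j$. For $j=0$ this follows from $\mathrm{Idl}(\omega+n)\cong\omega+n+1$, and Lemma 4 gives the induction step. In particular, if $X_0$ is a singleton and $X_{j+1}=M(\mathbb N^{2k+2}\times X_j)$, then $X_k$ is a wqo.

A depth-first search arranges the vertices of $c\in\mathcal C_k$ in a forest with at most $k$ levels, in which each edge joins a vertex to an ancestor. Label each vertex with its kind, its control sequence if it is a task, and its links to its ancestors, listed by level. A label consists of at most $2k$ gaps and an index $i$ from a finite range $[0,r]$. In plain mode we count the gaps as part of the index. Encode the index as $(i,r-i)$ and pad with zeros. The forest becomes an element of $X_k$.

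Suppose $c$ and $c'$ have equal valuations and the forest of $c$ is below that of $c'$. We obtain a map $h$ that preserves levels and parents and does not increase labels. Each root has an odd number of preimages, and each child of $hu$ has an odd number of preimages among the children of $u$. So all fibres are odd, which gives (1).

The labels give (2). A link of $ht$ leads to an ancestor or a descendant, and either lifts to an ancestor or descendant of $t$. This gives (3). Choosing preimages from the roots downwards gives $\sigma$, which preserves and reflects ancestry and so satisfies (4). Hence $c\sqsubseteq c'$. There are finitely many valuations, so the theorem follows. ∎

## 5 A symbolic verification procedure

Let $\|c\|$ be the maximum of the number of vertices of $c$ and its gaps. Computable bounds in this section may depend on the program and the target.

### 5.1 Trimming

We adapt the usual pruning of isomorphic subtrees so that it preserves parities.

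**Lemma 5.** Let $c\in\mathcal C_k$ have gaps at most $n$, a vertex colouring with at most $n$ colours, and at most $n$ marked vertices. Deleting vertices yields some $c^-\sqsubseteq c$ such that:

- $\|c^-\|$ is bounded computably in $k$ and $n$;
- all marked vertices remain, as do all phasers referred to by remaining tasks;
- an even number of tasks of each colour is deleted.

*Proof.* Take the labelled forest above. Add the colours to the labels, and give each marked vertex a unique label. Working upwards, whenever three sibling subtrees, or three whole trees, are isomorphic, delete two.

Each deletion gives a smaller element of $X_k$, hence a smaller configuration. It removes no marked vertex and an even number of tasks of each colour. A surviving task that referred to a deleted phaser would be an ancestor of all three subtrees. It would then refer to three phasers by one variable, which is impossible.

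In the end each isomorphism type occurs at most twice among siblings. Induction on the height bounds the number of types and their sizes. ∎

Call a decidable, upward-closed set $Z$ *admissible* if every member of $Z\cap\mathcal C_k$ is above a member of $Z$ whose size is bounded computably in $k$.

**Lemma 6.** The set $T$ is admissible in plain mode, and in control mode if the target prescribes no phase. In both modes, the complement of each $\mathcal C_j$ is admissible.

*Proof.* To decide membership in $T$, try all injections. Each level is either fixed by a prescribed phase or can be taken large. For upward closure, transport the included tasks and phasers along $\sigma$. In plain mode, give each phaser $p$ the level of $hp$, so that all phases stay non-negative by (2). The complement of $\mathcal C_j$ is clearly decidable and upward closed.

For the size bound, first set all gaps to 0 in control mode. Mark a witness: the included vertices, a path with $j+1$ vertices, or the ends of a link with a gap above $j$. Then apply Lemma 5. ∎

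### 5.2 Predecessor computation

**Lemma 7.** There is a computable $f$ with the following property. If $c\in\mathcal C_k$ has a successor above $e$, then so does some $c^-\sqsubseteq c$ with $\|c^-\|\le f(k,\|e\|)$.

*Proof.* Let $(h,\sigma)$ fold the successor onto $e$. In control mode, first cap the gaps of $c$ at $\|e\|+1$. The step stays enabled. It lowers gaps by at most one, so the same maps still form a folding.

Colour each vertex of $c$ by its image under $h$, with an extra colour for an exiting task. Mark the acting task or ticking phaser, and the vertices of $c$ in the range of $\sigma$. Apply Lemma 5.

The acting task keeps the phasers it refers to, so the step is enabled in $c^-$. It leads to the old successor with the same vertices deleted. Restrict $h$ to this configuration. Condition (1) survives by the parity clause, (2) is inherited, (3) survives because referenced phasers remain, and (4) by the marking. ∎

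### 5.3 Verification procedure

For an admissible set $Z$, the procedure $\mathrm{check}(k,Z)$ runs as follows, treating configurations up to renaming.

1. Let $U$ contain the members of $Z\cap\mathcal C_k$ within the size bound of admissibility.
2. Search for $e\in U$ and $c\in\mathcal C_k$ with $\|c\|\le f(k,\|e\|)$ such that $c$ has a successor above $e$ but is above no member of $U$. If they exist, add $c$ to $U$ and repeat.
3. Answer *yes* if the initial configuration is above a member of $U$, and *no* otherwise.

**Lemma 8.** The procedure terminates. If it answers yes, $Z$ is reachable. If it answers no, no run that stays in $\mathcal C_k$ reaches $Z$.

*Proof.* No added configuration is above an earlier one, so Theorem 1 gives termination. By Lemma 2 and induction, every configuration above a member of $U$ can reach $Z$.

At termination, Lemma 7 shows that any $c\in\mathcal C_k$ with a successor above a member of $U$ is itself above a member of $U$. Backward induction along a run proves the last assertion. ∎

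The run behind a positive answer may leave $\mathcal C_k$. There is thus no conflict with the undecidability of reachability along runs with at most $K$ referenced phasers [1, Sec. 6].

**Theorem 2.** Control reachability is decidable for non-atomic programs of bounded depth. Plain reachability is decidable for non-atomic programs of bounded depth and bounded gaps. The bounds need not be given.

*Proof.* Use the corresponding mode. A step raises gaps by at most one, adds at most one vertex, and adds edges only at that vertex. So the first configuration of a run outside $\mathcal C_k$ lies in $\mathcal C_{2k+1}$.

By Lemma 8, running $\mathrm{check}(2k+1,\cdot)$ on the complement of $\mathcal C_k$ therefore decides whether all reachable configurations lie in $\mathcal C_k$. Try $k=1,2,\dots$ until they do. This happens by hypothesis, since $a+b=s-w$. Then $\mathrm{check}(k,T)$ is exact. ∎

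## 6 Complexity with boundedly many phasers

Let $g$ be strictly increasing with $g(x)>x$. Define
$$F_{g,0}=g,\qquad F_{g,\alpha+1}(x)=F_{g,\alpha}^{\,x+1}(x),\qquad F_{g,\lambda}(x)=F_{g,\lambda(x)}(x),$$
where $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$. We omit $g$ when $g(x)=x+1$. The class $\mathbf F_\alpha$ contains the problems solvable in time $F_\alpha(p(n))$ for some $p$ in the lower levels $\mathscr F_{<\alpha}$ of the extended Grzegorczyk hierarchy. Reductions are taken from $\mathscr F_{<\alpha}$ [16]. We use three published facts.

- **(A)** For primitive recursive $g$ and $\alpha\ge\omega$, replacing $F_\alpha$ by $F_{g,\alpha}$ does not change $\mathbf F_\alpha$ [16, Cor. 4.3].
- **(B)** Let $N\alpha$ be the largest coefficient in the hereditary Cantor normal form of $\alpha$. If $n\ge N(\omega^\beta)$, a sequence $\omega^\beta>\alpha_0>\alpha_1>\cdots$ with $N\alpha_i\le g^i(n)$ has at most $F_{g,\beta}(n)$ terms. This follows from [17, Thm. 3.3] and the standard bound $g_{\omega^\beta}\le g^{\omega^\beta}=F_{g,\beta}$.
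- **(C)** For $\alpha\ge3$, halting of Minsky machines of size $m$ whose counter sum stays at most $F_\alpha(m)$ is $\mathbf F_\alpha$-hard [16, Sec. 2.3.2].

**Theorem 3.** Control reachability for non-atomic programs generating at most $K$ phasers is in $\mathbf F_{\omega^{2K}+1}$ for each fixed $K\ge1$. It is in $\mathbf F_{\omega^\omega}$ when $K$ is part of the input.

A task carries $2K$ gaps. If all of them are large, it can stay idle for a long time without blocking anybody. We use this to remove one dimension, at the price of one iteration for each task state.

### 6.1 Bad sequences

In this subsection, sets carry a binary relation $R$, not necessarily transitive, and a norm. A sequence is *bad* if there are no $i<j$ with $x_i\mathrel R x_j$. The norm of a number, or of a finite set or multiset of vectors, is the least $v\ge1$ bounding all entries and, for multisets, the size. Products carry the componentwise relation and the maximum norm. Reflections must not increase norms.

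There are three kinds of *atoms*.

- $\mathbb N$ with its order has rank 0.
- $H_k$ consists of the finite subsets of $\mathbb N^k$. Here $A\mathrel RB$ if each element of $A$ is below an element of $B$. Its rank is $\max(k-1,0)$.
- $E_k$ consists of the finite multisets over $\mathbb N^k$. Here $A\mathrel RB$ if $A\le B$, or $A\not\preceq B$, or $|A|\not\equiv|B|\pmod 2$. Its rank is $k$.

**Lemma 9.**

(a) Multisets over $\mathbb N^k$, under $\preceq$, reflect into a product of $2^k$ atoms $H_j$ with $j\le k$.

(b) $M(\mathbb N^k)$ reflects into a product of $2^k+3$ atoms of rank at most $k$.

(c) For $k,v\ge1$, the members of $M(\mathbb N^k)$ with exactly $r$ elements above $(v,\dots,v)$ reflect into a product of $kr+kv(2^{k-1}+3)$ atoms of rank below $k$.

*Proof.* (a) This is a variant of [13, Lemma 6.2]. For $A$ of norm $v$ and $J\subseteq\{1,\dots,k\}$, let $A_J$ contain the vectors of $[0,v]^J$ that are above the restriction to $J$ of no element of $A$. Map $A$ to $(A_J)_J$.

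Suppose $b\in B$ is above no element of $A$, and put $J=\{j:b_j\le v\}$. Then $b|_J\in A_J$, and no element of $B_J$ is above $b|_J$. So the images of $A$ and $B$ are not related.

(b) Combine (a), the pair $(\pi,1-\pi)$ for the parity $\pi$ of $|A|$, and $A$ as a member of $E_k$.

(c) List the entries of the $r$ large vectors. Group the other vectors by the position and value of their first entry below $v$, and erase that entry. This gives $kv$ members of $M(\mathbb N^{k-1})$. The map is a reflection because $\le$ is compatible with sums. Now apply (b). ∎

**Lemma 10.** For each elementary function $p$ there is an elementary $g$ with the following property. Let $1\le d\le n$, and let $\Pi$ be a product of at most $n$ atoms of rank below $d$. A bad sequence $x_0,x_1,\dots$ in $\Pi$ in which $x_i$ has norm at most $p(n+i)$ has at most $F_{g,\omega^d}(n)$ terms.

*Proof.* Let $x$ have norm $v$ in an atom of dimension $k$. The elements $y$ for which $x\mathrel Ry$ fails fall into at most $v+1$ *pieces*, each reflecting into a product of at most $kv(2^k+4)$ atoms of smaller rank:

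- In $\mathbb N$, $H_0$, $H_1$ and $E_0$, classify $y$ by its value, its largest element (if any), or its size. The relation is total on each piece, so the empty product suffices.
- In $H_k$ with $k\ge2$, the set $y$ has no element above $(v,\dots,v)$. Grouping as in Lemma 9(c) gives a reflection into $H_{k-1}^{kv}$.
- In $E_k$ with $k\ge1$, Lemma 3 shows that $y$ has fewer than $v$ elements above $(v,\dots,v)$. Classify by their number and use Lemma 9(c), noting that $\le$ implies $R$.

Maintain a list of subsets of $\Pi$ that covers the terms not yet read, each with a reflection into a product of atoms. Start with $\Pi$ and the identity.

On reading $x_i$, choose a listed set containing it, with reflection $\varphi$. For every later term $x_j$ in this set, $\varphi(x_i)\mathrel R\varphi(x_j)$ fails in some coordinate. Replace the set by one subset for each coordinate and each piece in that coordinate. Compose $\varphi$ with the reflection of the piece.

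Give a product of atoms of ranks $r_1,\dots,r_l$ the weight $\omega^{\omega^{r_1}\oplus\dots\oplus\omega^{r_l}}$, where $\oplus$ is natural sum. Let $\alpha_i$ be the natural sum of the weights in the list before $x_i$ is read. Each step replaces one weight by finitely many smaller ones, so $\omega^{\omega^d}>\alpha_0>\alpha_1>\cdots$.

We have $N\alpha_0\le n$. All dimensions are at most $n$. So each step adds to the size of a product, and to the length of the list, an amount elementary in $n+i$. Thus $N\alpha_i\le p'(n+i)$ for an increasing elementary $p'$. Take $g(x)\ge p'(x+1)$ and apply (B). ∎

### 6.2 Short runs

Put $d=2K$. We consider only configurations with at most $K$ phasers, numbered in order of creation, and steps between them. A configuration is then a *global state*, giving the valuation and the number of phasers, together with a multiset of tasks. A task has a *state* $q\in Q$, giving its control sequence, references and registrations. It also has a vector of gaps in $\mathbb N^d$, with zeros where it is not registered.

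Fix $\mu$, elementary in the input size, that exceeds $d$, $|Q|$, the number of global states and the size $m\ge1$ of the target.

For $S\subseteq Q$, write $c\le_S c'$ if the global states agree and, for each $q$, the multisets of vectors in state $q$ are related by $\preceq$ when $q\in S$ and by $\le$ when $q\notin S$. These quasi-orders grow with $S$, and $\le_\emptyset$ implies $\sqsubseteq$. An *$S$-run of length $n$* from $c$ is a sequence
$$c\ge_S c_n\to\cdot\ge_S c_{n-1}\to\cdots\to\cdot\ge_S c_0\in T .$$
The *$S$-distance* of $c$ is the least such $n$. Let $L_S$ be the supremum of the finite $S$-distances.

For a program generating at most $K$ phasers, $T$ is reachable exactly when the initial configuration has finite $\emptyset$-distance. One direction is immediate, and the other follows from Lemma 2.

Put $\nu(i)=(3\mu^2(i+2)^\mu)^{i+1}$. An $S$-run is *thin* if each $c_i$ has gaps at most $i$ and at most $\nu(i)$ tasks.

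**Lemma 11.** If $c$ has an $S$-run of length $n$, it has a thin one of length $n$.

*Proof.* We replace $c_0,c_1,\dots$ in turn by $\le_\emptyset$-smaller configurations. In $c_0$, set all gaps to 0, and delete pairs of equal tasks while some state has more than $m+1$ tasks. The result is in $T$ and has at most $\mu^2$ tasks.

Suppose $c_i$ has been replaced. Cap the gaps of $c_{i+1}$ at $i+1$. The step stays enabled, and its result is still $\ge_S c_i$ through some map on tasks. While three equal non-acting tasks have the same image, delete two. At most $1+2|Q|(i+2)^d\nu(i)\le\nu(i+1)$ tasks remain. ∎

**Lemma 12.** Let $q\notin S$, and let $L\ge L_{S\cup\{q\}}$ be finite. Suppose $c$ has finite $S$-distance and has $(L+1)\nu(L)$ tasks in state $q$ with all $d$ entries at least $L$. Then its $S$-distance is at most $L$.

*Proof.* Call these tasks the *reserve*, and let $c^-$ be $c$ without them. Put $S'=S\cup\{q\}$. Then $c\le_{S'}c^-$, so $c^-$ has an $S'$-run, and hence a thin one of length $n\le L$. We turn it into an $S$-run from $c$ by carrying the reserve along as idle tasks.

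The comparison with $c_i$ occurs after $n-i$ steps. At that point all entries in the reserve are at least $i$, so each reserve task is above every task of $c_i$ in state $q$. The comparison can fail to be an $S$-comparison only because some of these tasks have even, possibly empty, fibres. Add one reserve task to each such fibre, and keep the rest. This uses at most $\nu(L)$ tasks in each of the $n+1$ comparisons.

Before each step the reserve has positive entries, so it blocks no tick. It cannot disable other steps. Finally, adding the unused reserve to $c_0$ preserves membership in $T$. ∎

*Proof of Theorem 3.* Fix $S$, and suppose $L\ge\mu$ bounds $L_{S\cup\{q\}}$ for all $q\notin S$. Take a thin $S$-run from some $c$ whose length $n$ is the $S$-distance of $c$. Each $c_i$ has distance exactly $i$. Hence $c_{L+1},\dots,c_n$ is bad for $\le_S$.

By Lemma 12, each of these configurations has fewer than $\rho=(L+1)\nu(L)$ vectors above $(L,\dots,L)$ in each state $q\notin S$. Encode them as follows.

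- For $q\in S$, use Lemma 9(a).
- For $q\notin S$, use Lemma 9(c) with $v=L$. Pad the list of the $r$ large vectors with zeros to length $\rho$, and append $(r,\rho-r)$.
- Encode the global state with index $j$ as $(j,\mu-j)$.

We get a bad sequence in a product of atoms of rank below $d$. The number of atoms is elementary in $L$, and the norm of the $i$th term is elementary in $L+i$. By Lemma 10,
$$L_S\le L+F_{g,\omega^d}(p(L))$$
for fixed elementary $p$ and $g$ independent of $K$. Enlarge $g$ so that $g(x)\ge 2x$ and $g\ge p$. Then $L_S\le F_{g,\omega^d}^{3}(L)$. Downward induction from $S=Q$ gives
$$L_\emptyset\le F_{g,\omega^d}^{\,3|Q|+3}(\mu).$$

For $i=0,1,\dots$, compute the set $W_i$ of configurations that occur as $c_i$ in a thin $\emptyset$-run. Each set is obtained from the previous one by enumeration. Stop when every member of $W_i$ is $\ge_\emptyset$ a member of an earlier set. This happens for some $i\le L_\emptyset+1$.

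No finite distance is then $i$ or more, since the term $c_i$ of a shortest thin run would have distance exactly $i$. So it suffices to compare the initial configuration with the sets computed.

The time is elementary in $\mu+L_\emptyset$. After enlarging $g$ again, it is at most $F_{g,\omega^d}^{3|Q|+4}(\mu)\le F_{g,\omega^d+1}(3\mu+3)$. By the standard monotonicity in the index at arguments exceeding its norm [17, Sec. 3.2], this is at most $F_{g,\omega^\omega}(3\mu+3)$. Both assertions follow from (A). ∎

## 7 Limitations of deciding reachability

**Theorem 4.** Control reachability for non-atomic programs generating at most $K$ phasers is $\mathbf F_{\omega^{2K}+1}$-hard for each fixed $K\ge1$. It is $\mathbf F_{\omega^\omega}$-hard when $K$ is part of the input.

We return to concrete phases and use an intermediate model.

### 7.1 Bag machines

A *bag machine* of dimension $d$ has a nondeterministic finite control, counters with increment, decrement and zero test, and finitely many *bags*. A bag holds a multiset over $\mathbb N^d$. Initially counters are zero and bags are empty. With distinguished counters $x=(x_1,\dots,x_d)$, each bag has three operations:

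- `insert` adds the current value of $x$;
- `remove` deletes an arbitrary element, and blocks on an empty bag;
- `check` blocks unless every element is lexicographically at least $x$.

In a *lossy* run, counters may decrease and bag elements may disappear at any time. An *exact* run has no losses.

**Lemma 13.** From a bag machine of dimension at most $2K$ one can build, in polynomial time, a non-atomic program generating $K$ phasers and a control target with the following properties. If the machine has an exact accepting run, the target is reachable. If the target is reachable, the machine has a lossy accepting run.

*Proof.* Padding with counters that stay zero, assume $d=2K$. The main task, called the *leader*, creates $K$ phasers. All other tasks, called *workers*, are registered on all of them.

We describe tasks as finite automata. To fit the syntax, declare one task for each state, whose body loops over statements `while(guard ∧ ndet()){actions; asynch(successor,…); exit}`. Once an instance has spawned its successor, it can only delay waits until it exits. So this translation does not affect reachability.

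*Rounds.* The leader works in rounds $r=1,2,\dots$, each with a command addressed to one bag. It sets a shared flag specific to the bag, the command and the parity of $r$. It waits for an acknowledgement if the command requires one, and then resets the flag. It ends the round by executing `next` twice on each phaser, beginning with phaser 1.

A worker looks for flags of the parity opposite to that of the last round it served. On seeing one, it *serves* that round with a vector $\delta\in\{-1,0,1\}^d$. It first performs $2-\delta_{K+p}$ waits on each phaser $p$, and then $2+\delta_p$ signals on each $p$. A worker thus begins at most one service per round. If it begins none, it *skips* the round. A new worker serves the round of its creation by signalling twice on each phaser.

At the end of round $r$, let $w_p,s_p$ be the phases a worker will have after completing the services it has begun. Its *value* is
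$$u=(s_1-2r,\dots,s_K-2r,\ \ 2r-2-w_1,\dots,2r-2-w_K).$$
A new worker has value 0. Serving adds $\delta$, and skipping lowers $u_1$ by 2. The leader's waits ensure $u_1,\dots,u_K\ge0$ for every registered worker.

*Commands.* Each worker belongs to one bag. It is first a *builder* and then a *member*, and a member stores an index $j\in\{1,\dots,d\}$. Let $\mathbf e_i$ be the $i$th unit vector, and put $\epsilon_j=\mathbf e_j$ for $j<d$ and $\epsilon_d=0$. Workers use $\delta=0$ except as follows.

| Command | Effect on the addressed bag |
|---|---|
| new | The leader spawns a builder. |
| inc$_i$ | Builders use $\mathbf e_i$. |
| seal | Builders acknowledge and become members. |
| kill | A member may, instead of serving, acknowledge and exit. |
| guess | Members choose $j$ and use $-\epsilon_j$. |
| down$_i$, up$_i$ | Members with $j\ge i$ use $-\mathbf e_i$ and $\mathbf e_i$, respectively. |
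| mid | None. |
| release | Members use $\epsilon_j$. |

Each bag has separate acknowledgement variables for seal and kill. The leader clears the relevant one before such a round and waits for it to be set. The commands addressed to a bag, possibly interleaved with those for other bags, come in three kinds of blocks:

- *insertion:* new, then $y_i$ times inc$_i$ for each $i$, then seal;
- *removal:* kill;
- *test:* guess, then $y_i$ times down$_i$ for each $i$, then mid, then $z_i\le y_i$ times up$_i$ for each $i$, then release.

A builder acknowledges only once. By induction, each insertion therefore has exactly one builder, which becomes a member in the seal round. Call $y$ its *nominal value*.

The *content* of a bag is the multiset of nominal values of the members that have not acknowledged a kill. It grows only through insertions, and it loses at least one element during each removal.

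*Claim: after the mid round of a test, every element of the content is lexicographically at least $y$.*

Consider a member with nominal value $\beta$ that has value $u$ after that round. If it has never skipped a round, then, componentwise,
$$u\le\beta-(y_1,\dots,y_j,0,\dots,0)-\epsilon_j. \tag{$*$}$$
If it has skipped a round, then $u_1<\beta_1-y_1$. Indeed, outside guess and release rounds, the prescribed $\delta_1$ is independent of $j$ and is at least $-1$, whereas skipping contributes $-2$. A guess round, alone or together with its release round, contributes at most 0, and less than 0 if one of them is skipped.

Since $u_1\ge0$, we get $\beta_1\ge y_1$, and we are done unless equality holds. In that case the member has never skipped, and $u_1=0$ both before and after the mid round $r$.

Its signal phase on phaser 1 is then $2r-2$ when it begins serving round $r$. So the leader cannot pass its first wait of that round before the member has finished its waits and signalled. Until that signal, every phaser has a task with signal phase $2r-2$: the member on phaser 1, and the leader on the others. Hence $w_p\le 2r-2$ for all $p$, and all entries of $u$ are non-negative. Now $(*)$ proves the claim.

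*Operations.* Represent each counter by a further bag containing zero vectors. An increment is an insertion with $y=0$, and a decrement is a removal. A zero test is a test with $y=\mathbf e_1$ and $z=0$. By the claim, these behave as lossy counters.

For `insert` and `check`, the leader moves each $x_i$ to a private counter one unit at a time, issuing inc$_i$ or down$_i$ for each unit. It then moves the units back. For `check`, it does so after mid and issues up$_i$ for each unit. Each move ends with a zero test of its source.

This ensures $z\le y$, and $y$ lies componentwise between the final and initial values of $x$. So the block acts as the operation with argument $y$, preceded and followed by losses. The target is a shared variable that the leader sets on acceptance. Reaching it yields a lossy accepting run.

Conversely, take an exact accepting run. In each removal, let exactly the intended member leave. In each test, let a member choose the first $j$ with $\beta_j>y_j$, or $j=d$ if there is none. Let all workers complete every service while its flag is set. Then all values stay non-negative, so no wait blocks. Since $z=y$ in every test of a non-empty bag, values return to their nominal values. The program therefore follows the run. ∎

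### 7.2 Weak computations

*Proof of Theorem 4.* Order $\mathbb N^d$ lexicographically, and identify $\beta$ with the ordinal $\omega^{d-1}\beta_1+\dots+\beta_d$. Write $|\beta|$ for its largest entry and $\bar n$ for $(n,\dots,n)$. In the manner of [18], define
$$G_\beta(n)=\max\big(\{n+1\}\cup\{G_\gamma^{\,n+1}(n):\gamma<\beta,\ |\gamma|\le n\}\big).$$
This exceeds $n$ and is monotone in $\beta$ and $n$.

Let $\beta\ne0$ have $|\beta|\le n$ and last non-zero entry $\beta_i$. The greatest $\gamma$ in the maximum is $\beta^-=(\beta_1,\dots,\beta_{i-1},\beta_i-1,n,\dots,n)$. Unfolding the fundamental sequences also gives $F_\beta(n)=F_{\beta^-}^{n+1}(n)$. By induction, $G_\beta(n)=F_\beta(n)$ whenever $|\beta|\le n$. Consequently $F:=F_{\omega^d}$ satisfies $F(n)=G_{\bar n}^{\,n+1}(n)$.

For a bag $A=\{\beta^1\ge\dots\ge\beta^l\}$, put
$$\Phi(A,n)=G_{\beta^1}(\cdots G_{\beta^l}(n)\cdots).$$
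Deleting or lowering elements, or lowering $n$, does not increase $\Phi$. If $\gamma$ is below all elements of $A$, then $\Phi(A+\{\gamma\},n)=\Phi(A,G_\gamma(n))$.

*Macros.* The machine has a counter $n$ and auxiliary counters $t$ and $z$. "Repeat" means any number of times. Emptying a counter, or moving it to another, ends with a zero test.

```
pick(u):  empty u; repeat{n--; u++; t++}; move t to n
match(u): repeat{n--; u--; t++}; test n=0; test u=0; move t to n
PUT:      pick(z); insert; repeat{z--; insert}
TAKE:     check; empty z; remove; repeat{remove; z++}; match(z)
```

In a lossy run none of these increases $n$. After `pick(u)`, the counter $u$ is at most the old $n$. After `match(u)`, we have $u=0$ and $n$ is at most the old $u$. So `PUT` inserts at most $n+1$ vectors, for the old $n$, and `TAKE` removes at least $n+1$, for the new $n$.

Each copy of the following two routines has its own bag.

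```
UP:   pick every x_j; PUT;
      repeat one of
        (U1) remove; n++
        (U2) pick every x_j; x_d++; check; x_d--; remove; PUT

DOWN: repeat one of
        (D1) n--; empty every x_j; insert
        (D2) choose i; set x arbitrarily; TAKE;
             match(x_j) for every j>i; x_i++; check; insert
      then set x arbitrarily; TAKE; match every x_j
```

*Exact runs.* Start `UP` with $n=n_0$ and insert $n_0+1$ copies of $\bar n_0$. Always remove the least element $\beta$, by (U1) if $\beta=0$, and otherwise by (U2) with $n+1$ insertions of $\beta^-$. All entries stay at most $n$, and $\Phi$ stays equal to $F(n_0)$. The bag decreases in the multiset ordering, so the run ends with an empty bag and $n=F(n_0)$.

Steps (D1) and (D2) can undo these steps in reverse order. So `DOWN` has an exact run from $F(n_0)$ to $n_0$.

*Lossy runs.* None of the four steps increases $\Phi$. For (U1) and (D1), this follows from $G_0(n)=n+1$.

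In (U2), let $n$ be the initial value, $y$ the vector checked, and $A+\{\beta\}$ the bag at the check, where $\beta$ is the element removed. Put $\gamma=y-\mathbf e_d$. Then $|\gamma|\le n$, and all inserted vectors are at most $\gamma$. The new value of $\Phi$ is at most
$$\Phi(A,G_\gamma^{\,n+1}(n))\le\Phi(A,G_y(n))=\Phi(A+\{y\},n)\le\Phi(A+\{\beta\},n).$$

In (D2), let $\gamma$ and $A_1$ be the vector and the bag at the first check. Let $\beta$ be the vector inserted, $A_2$ the bag just before the insertion, and $n'$ the final value of $n$. Then $\gamma_j\ge n'$ for $j>i$, and $\beta\le(\gamma_1,\dots,\gamma_{i-1},\gamma_i+1,0,\dots,0)$.

So every $\gamma'<\beta$ with $|\gamma'|\le n'$ is at most $\gamma$, which gives $G_\beta(n')\le G_\gamma^{\,n'+1}(n')$. The two checks show that all of $A_1$ is above $\gamma$ and all of $A_2$ is above $\beta$. At least $n'+1$ elements were removed, so
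$$\Phi(A_2+\{\beta\},n')=\Phi(A_2,G_\beta(n'))\le\Phi(A_2,G_\gamma^{\,n'+1}(n'))\le\Phi(A_1,n').$$

If `UP` starts with $n=n_0$, then $\Phi\le F(n_0)$ after its first line. So it ends with $n\le F(n_0)$. If `DOWN` ends with $n=n'$, its last line removed at least $n'+1$ elements above $\bar n'$. So $\Phi\ge F(n')$ before that line. Since its bag was initially empty, it started with $n\ge F(n')$.

*The reduction.* Given a Minsky machine of size $m$, take $d=2K$. The bag machine proceeds as follows.

1. Set $n$ to $m$ and run $m+1$ copies of `UP`.
2. Simulate the Minsky machine, taking each increment from $n$ and returning each decrement to $n$. When it halts, move its counters to $n$.
3. Run $m+1$ copies of `DOWN`, decrement $n$ a further $m$ times, and accept.

Put $B=F^{m+1}(m)=F_{\omega^d+1}(m)$. If the Minsky machine halts with counter sum always at most $B$, there is an exact accepting run. In a lossy accepting run, $n\le B$ before stage 2 and $n\ge B$ after it. So no counter lost anything during that stage, and the Minsky machine halts. Lemma 13 and (C) give the first assertion.

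For the second, take $d=m+1$ and $K=\lceil d/2\rceil$, and use one copy of each routine. The budget is then $F_{\omega^{m+1}}(m)=F_{\omega^\omega}(m)$. ∎

### 7.3 Long paths

**Theorem 5.** Let $\mathcal G$ be a class of graphs closed under subgraphs. Consider the non-atomic programs whose reachable configurations all have graphs in $\mathcal G$. Control reachability is decidable for them if and only if $\mathcal G$ omits some path.

*Proof.* If $\mathcal G$ omits a path, Theorem 2 applies. Otherwise $\mathcal G$ contains all disjoint unions of paths. We then simulate a two-counter machine by a variant of the chains in [1, Thm. 2].

A counter of value $n$ is a stack of $n+1$ tasks, of which only the top one listens for requests. The main task posts one request at a time in shared variables and waits for an acknowledgement. The listener clears the request and serves it.

For an increment, it creates a phaser `u`, spawns a child registered only on `u`, and executes `u.next()`. The child acknowledges and starts listening. It never signals this phaser, so its parent is blocked.

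For a decrement, a listener other than the bottom task exits. This releases its parent, which drops `u`, acknowledges and resumes listening. Only the bottom task acknowledges a zero test.

The simulation is exact. Every reachable graph is acyclic with degree at most two, and so lies in $\mathcal G$. Halting thus reduces to control reachability. ∎

## 8 Conclusion

For non-atomic programs with arbitrarily many tasks and unbounded gaps, we obtain the following picture.

| Restriction | Control reachability |
|---|---|
| At most $K$ phasers, $K\ge1$ fixed | $\mathbf F_{\omega^{2K}+1}$-complete (Thms. 3, 4) |
| At most $K$ phasers, $K$ in the input | $\mathbf F_{\omega^\omega}$-complete (Thms. 3, 4) |
| Bounded depth, any number of phasers | Decidable (Thm. 2) |
| Graphs are disjoint unions of paths | Undecidable (Thm. 5, after [1]) |

The exact complexity for programs of bounded depth remains open. Theorem 4 gives a lower bound, but our termination argument for that class gives no explicit upper bound.
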